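# CUBIC CONVERGENCE IS OPTIMAL FOR LARGE BLACK-BOX SVD PROBLEMS WITH ONE SHIFTED SOLVE PER STEP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study randomized algorithms that access a matrix only through products and through exact solves with the shifted augmented matrix. Shifts and right-hand sides may be chosen adaptively, and memory and arithmetic are free. For real matrices with a well separated largest singular value, we show that the best worst-case error after $\ell$ products and $k$ solves is $\exp(-\Theta(\ell\,3^k))$. This holds even if every step acts on a block of $w$ vectors, provided that the dimension satisfies $n\ge 13w(\ell+k)^2$ and that $\ell\ge 28+5\log n$. In this sense the cubic order of Rayleigh quotient iteration, Jacobi-Davidson and JDSVD cannot be improved. We also prove a result for each individual spectrum. If an algorithm computes a simple nonzero singular triple of a randomly rotated matrix with residual $\varepsilon\le\gamma/(10n)$, where $\gamma$ is the gap, then with high probability one rational Krylov sequence with the same shifts and about twice the work reaches a residual $\mathcal O(n\varepsilon^2/\gamma)$. This second result holds for complex matrices, and for real matrices whose unwanted singular values are all multiple.

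**Key words.** Singular value decomposition, Jacobi-Davidson, Rayleigh quotient iteration, rational Krylov, Lanczos bidiagonalization, order of convergence, lower bounds.

**AMS subject classifications.** 65F15 (65Y20, 68Q17).

## 1. Introduction.

Consider the task of approximating a singular value of a large $m\times n$ matrix $A$, possibly with its singular vectors. Two families of iterative methods are in common use.

The first family only multiplies by $A$ and $A^*$. Its prototype is Lanczos bidiagonalization [9]. The second family also solves systems with the shifted augmented matrix

$$K(\theta,\eta)=\begin{pmatrix}-\theta I_m&A\\ A^*&-\eta I_n\end{pmatrix}.\tag{1.1}$$

It contains Rayleigh quotient iteration (RQI) [16], rational Krylov methods [17], and the exact versions of Jacobi-Davidson [19] and of Hochstenbach's JDSVD method [10].

JDSVD has much more freedom than RQI. It keeps all earlier iterates, searches in two separate subspaces, and permits various projections and Galerkin conditions. Yet the order proved in [10, §6] is 3, as for RQI. Hochstenbach also expects Lanczos to be the better method when there is no good preconditioner [10, §8]. This raises two questions. Can a cleverer use of the same systems give a higher order? And, once the shifts are given, can any way of expanding the search spaces substantially beat a single Krylov sequence?

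We address both questions for arbitrary randomized algorithms that learn about $A$ only from products and solves, in exact arithmetic.

**The order.** Suppose that an algorithm makes $\ell$ products and uses $k$ shifts, each for at most $s$ solves. Every step may act on $w$ vectors at once. If $n\ge13w(\ell+sk)^2$, then there is a real $n\times n$ matrix with a well separated $\sigma_{\max}$ on which, with probability at least $1/2$, the error exceeds

$$\exp\bigl(-C(\ell+\log n)(2s+1)^k\bigr),$$

where $C$ is an absolute constant (Theorem 3.1). For $\ell\ge28+5\log n$, the power method followed by RQI attains this bound, apart from the value of $C$. A JDSVD correction equation amounts to one solve with $w=3$, so the optimal order per correction equation is 3.

**The search space.** Now fix all singular values, and let the singular vectors be uniformly distributed. Let the wanted singular value be simple and nonzero, with gap $\gamma$. It may be the largest, the smallest, or an interior one. Suppose that an algorithm reaches a residual $\varepsilon\le\gamma/(10n)$ with $\ell$ single-vector products and $k$ single-vector solves. Then, except with small probability, one rational Krylov space, built from the same shifts with $2\ell+2$ products and $2k$ solves, contains a vector with residual $\mathcal O(n\varepsilon^2/\gamma)$ (Theorem 5.1). For $k=0$ this is a statement about Lanczos bidiagonalization. The result needs no further condition on the spectrum in the complex case. In the real case we need every unwanted singular value to be at least double.

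The closest earlier result on the order concerns scalar equations. Brent, Winograd, and Wolfe [3] showed that an iteration with memory that evaluates $f$ and $f'$ at one point per step has order at most 3. A solve with a symmetric matrix $B-\tau I$ gives the value and the derivative of $g^T(B-\tau I)^{-1}g$, so their theorem suggests the answer. It does not apply here, since a matrix algorithm receives whole vectors and may choose new right-hand sides.

For products alone, the worst-case optimality of Krylov information among deterministic algorithms is classical [7, 15]. Lower bounds for randomized algorithms have been obtained from Gaussian ensembles [2, 18] and from a reduction to block Krylov methods [1, 6, 8]; see also [5] for recent work in this model. The bounds in [1, 2, 6, 8, 18] use specially constructed spectra. The block Krylov reduction needs a dimension at least quadratic in the number of products, and [8, Th. 2.4] needs its sixth power. Theorem 5.1 concerns a prescribed spectrum, has no such dimension condition, and allows solves with adaptive shifts.

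The use of highly multiple singular values and Wishart matrices in §3 follows an idea of [6]. The identity behind §4 is a matrix analogue of the classical recurrences for Dirichlet averages and simplex splines [4, 14].

The model is defined in §2, and the optimal order is determined in §3. In §4 we bound the sensitivity of an algorithm to one singular value when the others are fixed. This bound is applied in §5. We discuss consequences and limitations in §6 and conclude in §7.

## 2. Preparations.

Let $\mathbb F=\mathbb R$ and $\beta=1$, or $\mathbb F=\mathbb C$ and $\beta=2$. Let $A\in\mathbb F^{m\times n}$ with $m\ge n\ge2$. We write $\|\cdot\|$ for the two-norm, $|J|$ for the length of an interval $J$, and $\mathcal P_r$ for the real polynomials of degree at most $r$. Logarithms are natural.

We call $\tau=\theta\eta$ the *pole* of (1.1). A Schur complement gives

$$|\det K(\theta,\eta)|=|\theta|^{m-n}\,|\det(A^*A-\tau I)|.\tag{2.1}$$

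One solve suffices to apply $(A^*A-\tau I)^{-1}$, because $K(1,\tau)^{-1}(0,v)=(At,t)$ with $t=(A^*A-\tau I)^{-1}v$.

**Definition 2.1.** *An algorithm of width $w$ makes a bounded number of steps. In each step it chooses a matrix $Z$ with at most $w$ columns and receives either*

- *a product, $AZ$ or $A^*Z$, or*
- *a solve, $K(\theta,\eta)^{-1}Z$, for $\theta,\eta\in\mathbb F$ of its choice.*

*Every decision, including the output, is a Borel function of the earlier answers and of a random seed. If $K(\theta,\eta)$ is singular, the run ends without output. A test is an algorithm whose output is "accept" or "reject".*

*The algorithm has type $(\ell,k,s)$, with $s\ge1$, if it makes at most $\ell$ products and announces at most $k$ poles $\tau_1,\tau_2,\dots$ during the run. Every solve must use an announced pole, and each announcement may be used for at most $s$ solves.*

Announced poles need not be distinct. Type $(\ell,k,1)$ thus simply means at most $\ell$ products and $k$ solves, in any order.

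We denote the wanted singular value by $\sigma>0$ and the others, in any order, by $\sigma_1,\dots,\sigma_{n-1}$. Put $x=\sigma^2$ and $\lambda_i=\sigma_i^2$. With the $\lambda_i$ fixed, let $\mu_x$ be the distribution of $U\Sigma V^*$. Here $\Sigma$ is diagonal with these singular values, and $U,V$ are independent Haar distributed orthogonal or unitary matrices. We write $P_x$ for probabilities when an algorithm is run on $A\sim\mu_x$. A guarantee that holds for all matrices with these singular values holds in particular under $P_x$.

The following property of Haar measure follows from invariance, applied to one multiplication at a time.

**Lemma 2.2.** (See [12], and cf. [8, Th. 3.1].) *Let a Haar orthogonal matrix $V$ and its transpose be applied to adaptively chosen vectors. The results determine $V$ on a subspace $\mathcal S$, with image $\mathcal S'$. Conditionally on the results, $V:\mathcal S^\perp\to\mathcal S'^\perp$ is a uniformly distributed isometry.*

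For a partition $\kappa$, let $Z_\kappa$ be the zonal polynomial if $\beta=1$ and the Schur polynomial if $\beta=2$. It is symmetric and homogeneous of degree $|\kappa|$. For a matrix argument it is evaluated at the eigenvalues.

**Lemma 2.3.** [11], [13, Chs. VI.10 and VII]

*(a) $Z_\kappa$ vanishes if it has fewer nonzero arguments than $\kappa$ has parts. The $Z_\kappa(y_1,\dots,y_r)$ for which $\kappa$ has at most $r$ parts are linearly independent.*

*(b) There are constants $b_\kappa>0$ such that, as power series,*

$$\prod_{i,j}(1-t_iy_j)^{-\beta/2}=\sum_\kappa b_\kappa Z_\kappa(t)Z_\kappa(y).$$

*(c) For $\Xi\in\mathbb F^{m\times n}$ and $A=U\Sigma V^*$ as above, the odd moments of $\operatorname{Re}\operatorname{tr}(\Xi^*A)$ vanish, and*

$$\mathbb E\,(\operatorname{Re}\operatorname{tr}(\Xi^*A))^{2d}=\sum_{|\kappa|=d}a_\kappa Z_\kappa(\Xi^*\Xi)Z_\kappa(\Sigma^*\Sigma),$$

*where $a_\kappa$ depends only on $\kappa,m,n,\beta$.*

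Finally, a standard Gaussian $g_0\in\mathbb F$, normalized by $\mathbb E|g_0|^2=1$, satisfies $\Pr(|g_0|<t)\le t$. Hence, for an independent random variable $Y\ge0$ and $t>0$,

$$\Pr(Y>t|g_0|)\le \mathbb EY/t.\tag{2.2}$$

## 3. The optimal order of convergence.

Let $\mathcal C_n$ be the set of real $n\times n$ matrices with $\sigma_{\max}\in[3/4,1]$ and all other singular values at most $1/2$.

**Theorem 3.1.** *Let $N=\ell+sk\ge1$, $n\ge13wN^2$, and $0<\delta<1$. For every real algorithm of type $(\ell,k,s)$ and width $w$ there is an $A\in\mathcal C_n$ on which the algorithm has probability at most $\delta$ of returning a number $\hat\sigma$ with*

$$|\hat\sigma-\sigma_{\max}|\le\left(\frac{\delta^2}{44^{2\ell+4}\,wN}\right)^{(2s+1)^k}.$$

The proof shows that a new pole cannot be much closer to $x$ than the product of the $2s$-th powers of the distances of the earlier poles.

### 3.1. From sensitivity to order.

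We regard $\hat\sigma^2$ as one more announced pole, so that a run announces at most $k+1$ numbers. For $\varepsilon_1,\dots,\varepsilon_j\in(0,1]$, let $G_j(x)$ be the event that $\tau_j$ is announced and

$$|\tau_i-x|>\varepsilon_i\quad(i<j),\qquad|\tau_j-x|\le\varepsilon_j.$$

The next lemma holds for both fields.

**Lemma 3.2.** *Let $X\subset(0,1]$ be an interval, $C_0\ge1/|X|$, and $C_1\ge2$. Suppose that an algorithm of type $(\ell,k,s)$ satisfies*

$$P_x(G_j(x))\le P_y(G_j(x))+C_0\,|x-y|\prod_{i<j}(C_1/\varepsilon_i)^{2s}\tag{3.1}$$

*for all $j\le k+1$, all $\varepsilon_1,\dots,\varepsilon_j\in(0,1]$, and all $x,y\in X$ with $|x-y|\le\varepsilon_i/2$ for $i<j$. Let $0<\delta<1$ and $q=\delta^2/(128C_0C_1)$. If $x$ is uniform in $X$ and $A\sim\mu_x$, then*

$$\Pr\bigl(|\hat\sigma-\sigma|\le q^{(2s+1)^k}\bigr)\le\delta.$$

*Proof.* Put $\delta_j=2^{-j}\delta$ and define recursively

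$$T_j=C_0^{-1}\prod_{i<j}(\varepsilon_i/C_1)^{2s},\qquad\Delta_j=\delta_jT_j/2,\qquad\varepsilon_j=\delta_j\Delta_j/8.$$

Then $\Delta_j\le|X|$, and $\Delta_j\le\varepsilon_i/2$ for $i<j$. Divide $X$ into cells with lengths in $[\Delta_j/2,\Delta_j]$, and choose a point $y$ in each cell.

For a given run, the set of $x$ with $|\tau_j-x|\le\varepsilon_j$ has length at most $2\varepsilon_j$. The integral of $P_y(G_j(x))$ over the $x$ in the cell of $y$ is therefore at most $2\varepsilon_j$. Averaging (3.1) over $X$ gives

$$\Pr(G_j(x))\le4\varepsilon_j/\Delta_j+\Delta_j/T_j=\delta_j.$$

So, with probability at least $1-\delta$, every announced number satisfies $|\tau_j-x|>\varepsilon_j$.

We have $\varepsilon_1=2C_1q$ and $\varepsilon_{j+1}=\frac14\varepsilon_j(\varepsilon_j/C_1)^{2s}$. Hence the $\varepsilon_j$ decrease, and

$$\frac{\varepsilon_{j+1}}{2C_1}\ge\Bigl(\frac{\varepsilon_j}{2C_1}\Bigr)^{2s+1},\qquad\text{so that}\qquad\varepsilon_{k+1}\ge4q^{(2s+1)^k}.$$

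It remains to note that $|\hat\sigma-\sigma|\le1$ implies $|\hat\sigma^2-x|\le3|\hat\sigma-\sigma|$. $\square$

### 3.2. Reduction to scalar moments.

In §3.2 and §3.3 we take $\mathbb F=\mathbb R$, $m=n$, and $X=[9/16,1]$. Put $b=2wN$ and $M=2\ell+4sk$. The unwanted singular values are

$$t_a=\frac a{2M}\qquad(a=1,\dots,M),$$

each with multiplicity at least $b+1$. This is possible, since $M(b+1)\le12wN^2\le n-1$.

At any moment of a run, let $D$ be the number of products plus twice the number of solves made so far, including the current step. Let $Q(t)=\prod(t^2-\tau)$, with one factor for each of these solves. A block step is counted only once.

**Lemma 3.3.** *Let $\chi_0,\chi_1,\dots,\chi_M$ be independent chi-squared variables, where $\chi_0$ has $b$ degrees of freedom and the others have 2. The run of the algorithm on $A\sim\mu_x$ can be simulated, with the correct distribution, by a randomized procedure that does not know $\sigma$ and only asks for finitely many values*

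$$\mathfrak m(S)=\chi_0S(\sigma)+\sum_{a=1}^M\chi_aS(t_a),\qquad S\in\mathcal P_{2D}/Q^2.\tag{3.2}$$

*Proof.* Every step consists of three stages. We apply $U^T$ or $V^T$ (both, for a solve) to all columns, we carry out the step for the diagonal matrix $\Sigma$, and we apply $U$ or $V$ to the results. Call the vectors on the side of $\Sigma$ *inner* and those on the side of the algorithm *outer*.

We generate $U$ and $V$ during the run, using Lemma 2.2. Let $G=[g_1,\dots,g_b]$ be an $n\times b$ standard Gaussian matrix.

- To apply $V^T$ to an outer vector, split it along $\mathcal S'$ and $\mathcal S'^\perp$. The image of the first part is a known combination of inner vectors. For the image of the second part, project the next unused column of $G$ onto $\mathcal S^\perp$ and scale it to the right length.
- To apply $V$ to an inner vector, split it along $\mathcal S$ and $\mathcal S^\perp$. The image of the first part is known. The second part is mapped to a uniformly distributed vector of the same length in $\mathcal S'^\perp$, drawn with independent randomness.

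We treat $U$ in the same way. A step uses at most $2w$ columns of $G$, so $b$ columns suffice. All coefficients and lengths in this procedure are determined by the outer vectors and by inner products of inner vectors.

For $\Sigma$, the inverse of (1.1) is obtained by substituting $\Sigma$ for $t$ in

$$\frac1{t^2-\tau}\begin{pmatrix}\eta&t\\ t&\theta\end{pmatrix}.$$

By induction, every inner vector therefore has the form $\sum_cR_c(\Sigma)g_c$ with known functions $R_c\in\mathcal P_D/Q$. We store these functions instead of the vectors. To compute the inner products it suffices to know $G^TS(\Sigma)G$ for $S\in\mathcal P_{2D}/Q^2$.

Let $f^T$ be the row of $G$ that belongs to $\sigma$. Put $\chi_0=\|f\|^2$ and $e=f/\|f\|$; these are independent. Let $G_a$ consist of $b+1$ of the rows that belong to $t_a$. Let $\zeta_a$ be the component of $G_ae$ orthogonal to the $(b-1)$-dimensional space $G_a(e^\perp)\subset\mathbb R^{b+1}$, and put $\widetilde G_a=G_a-\zeta_ae^T$. Then

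$$G_a^TG_a=\widetilde G_a^T\widetilde G_a+\chi_aee^T,\qquad\chi_a=\|\zeta_a\|^2.$$

Given $f$ and $\widetilde G_a$, the vector $\zeta_a$ is standard Gaussian in a plane. So $\chi_a$ has 2 degrees of freedom and is independent of $f$ and $\widetilde G_a$. Including any further rows that belong to $t_a$, we obtain

$$G^TS(\Sigma)G=\mathfrak m(S)\,ee^T+\sum_aS(t_a)H_a.$$

Here $(e,H_1,\dots,H_M)$ is independent of $(\chi_0,\dots,\chi_M)$, and its distribution does not depend on $\sigma$. The procedure can draw it in advance. $\square$

### 3.3. Proof of Theorem 3.1.

We verify (3.1). Fix $j$, the $\varepsilon_i$, and $x=\sigma^2$, $y=\sigma'^2$ as in Lemma 3.2. We simulate the algorithm until $\tau_j$ is announced, and accept if $G_j(x)$ occurs. We reject immediately if an earlier pole has $|\tau_i-x|\le\varepsilon_i$, or if a solve with a pole $t_a^2$ is requested. Then $Q$ never vanishes at $\sigma$, $\sigma'$, or a $t_a$.

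Put $r=2\ell+4s(j-1)$, so that $2D\le r\le M$. If $r=0$, no step is made and (3.1) is trivial. Otherwise let $I$ consist of the first $r$ positive multiples of $\lfloor M/r\rfloor$. The $t_a$ with $a\in I$ are equally spaced at distance at least $1/(4r)$, so

$$\prod_{a'\in I\setminus\{a\}}|t_a-t_{a'}|\ge(4r)^{1-r}\,\frac{(r-1)!}{2^{r-1}}\ge22^{1-r}\qquad(a\in I).\tag{3.3}$$

Condition on the randomness of the procedure and on the $\chi_a$ with $a\ge1$, $a\notin I$, and drop these known terms from (3.2). The remaining vector $\chi=(\chi_0,(\chi_a)_{a\in I})$ has a density $\varphi$ on $\mathbb R^{r+1}$. It is supported on the positive orthant, where it is proportional to

$$\chi_0^{b/2-1}\exp\Bigl(-\tfrac12\Bigl(\chi_0+\sum_{a\in I}\chi_a\Bigr)\Bigr).$$

*The density of the answers.* All requested functions lie in $\mathcal R=\mathcal P_r/Q^2$, where $Q$ now denotes its final value. We skip requests that depend linearly on earlier ones, and we add requests at the end. In this way the procedure always asks for a basis $S_0,\dots,S_r$ of $\mathcal R$. On inconsistent answers it rejects and completes the basis.

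The vector $z$ of answers satisfies $z=L_\sigma(z)\chi$. Row $p$ of $L_\sigma(z)$ lists the values of $S_p$ at $\sigma$ and at the $t_a$, $a\in I$, and depends only on $z_0,\dots,z_{p-1}$. The matrix is nonsingular by uniqueness of polynomial interpolation. Orthogonalize its rows in order, and integrate over the resulting coordinates of $\chi$ one at a time. Fubini's theorem shows that $z$ has density

$$\varphi\bigl(L_\sigma(z)^{-1}z\bigr)\big/\,|\det L_\sigma(z)|.\tag{3.4}$$

The same holds with $\sigma'$ in place of $\sigma$.

*Comparison of the two densities.* Fix $z$. Interpolation at $\sigma'$ and the $t_a$ gives, for all $S\in\mathcal R$,

$$S(\sigma)=\alpha_0S(\sigma')+\sum_{a\in I}\alpha_aS(t_a),\qquad
\alpha_a=\frac{\sigma-\sigma'}{t_a-\sigma'}\,\frac{Q(t_a)^2}{Q(\sigma)^2}\prod_{a'\in I\setminus\{a\}}\frac{\sigma-t_{a'}}{t_a-t_{a'}}.$$

Since $1\in\mathcal R$, we have $\alpha_0=1-\sum_{a\in I}\alpha_a$. Furthermore, $|\sigma-\sigma'|\le|x-y|$, $|t_a-\sigma'|\ge1/4$, and $|t_a^2-\tau_i|/|x-\tau_i|\le2/\varepsilon_i$. With (3.3) we find

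$$\sum_{a\in I}|\alpha_a|\le\alpha:=4r\,22^{r-1}|x-y|\prod_{i<j}(2/\varepsilon_i)^{2s}.$$

Assume first that $\alpha<1$. Let $\chi=L_\sigma(z)^{-1}z$ and $\chi'=L_{\sigma'}(z)^{-1}z$. The interpolation formula gives

$$\chi_0'=\alpha_0\chi_0,\qquad\chi_a'=\chi_a+\alpha_a\chi_0,\qquad\det L_\sigma(z)=\alpha_0\det L_{\sigma'}(z).$$

The entries of $\chi$ and $\chi'$ have the same sum. Suppose that $\chi_a>\alpha\chi_0>0$ for all $a\in I$. Then $\chi'$ is positive, and by (3.4) the density of $z$ for $\sigma'$ is $\alpha_0^{b/2}$ times that for $\sigma$. This factor is at least $1-b\alpha/2$.

For each $a\in I$ we have $\Pr(\chi_a\le\alpha\chi_0)\le\alpha\,\mathbb E\chi_0/2=b\alpha/2$. Integrating over the accepted $z$ and removing the conditioning yields

$$P_x(G_j(x))\le P_y(G_j(x))+(r+1)b\alpha/2.$$

For $\alpha\ge1$ this inequality is trivial.

Since $2r(r+1)22^{r-1}\le44^r$, we obtain (3.1) with $C_0=2b\cdot44^{2\ell}$ and $C_1=2\cdot44^2$. These constants satisfy $128C_0C_1\le44^{2\ell+4}wN$. By Lemma 3.2, the probability of success, averaged over a distribution on $\mathcal C_n$, is at most $\delta$. It is therefore at most $\delta$ for some $A\in\mathcal C_n$. $\square$

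### 3.4. The bound is attained.

The matching upper bound is the standard analysis of RQI, with every shift used $s$ times.

**Proposition 3.4.** (Cf. [16, Ch. 4].) *Let $\ell\ge28+5\log n$. There is an algorithm of type $(\ell,k,s)$ and width 1 that, for every $A\in\mathcal C_n$, achieves $|\hat\sigma-\sigma_{\max}|\le(9/16)^{\ell(2s+1)^k}$ with probability at least $3/4$.*

*Proof.* Let $\phi$ be the angle between the current vector and the dominant right singular vector. By (2.2), a Gaussian start has $\tan\phi\le4\sqrt n$ with probability at least $3/4$. After $\lfloor\ell/2\rfloor-1$ steps of the power method with $A^TA$,

$$2\tan\phi\le27\sqrt n\,(2/3)^\ell\le(3/4)^\ell.$$

Two more products give the Rayleigh quotient $\tau$ of $A^TA$ and the residual. We stop whenever the residual is zero.

We have $0\le x-\tau\le\tan^2\phi\le1/16$, and hence $\tau-\lambda_i\ge1/4$. Applying $(A^TA-\tau I)^{-1}$ $s$ times therefore replaces $2\tan\phi$ by at most $(2\tan\phi)^{2s+1}$. The last solve also provides the new Rayleigh quotient and residual. After $k$ such rounds, $\hat\sigma=\sqrt\tau$ has error at most $\tan^2\phi$. $\square$

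Thus, when the hypotheses of both results hold, the smallest error that can be guaranteed on $\mathcal C_n$ with probability $3/4$ is

$$\exp\bigl(-\Theta(\ell\,(2s+1)^k)\bigr),$$

with absolute implied constants. In this range the block size has no influence on the order.

## 4. Sensitivity for a fixed spectrum.

The argument of §3 needs high multiplicities. We now develop a different one, under the following condition.

**(M)** *Either $\mathbb F=\mathbb C$, or $\mathbb F=\mathbb R$ and every value in the list $\sigma_1,\dots,\sigma_{n-1}$ occurs at least twice.*

In §4 and §5 all algorithms have width 1. A block step is covered by counting each of its columns as a step.

### 4.1. An exchange identity.

Let $\mu_{x,i}$ be defined like $\mu_x$, but with $2/\beta$ copies of $\lambda_i$ replaced by $x$. By (M) this is possible for every $i$. The next lemma shows that, for a function of $r$ fixed products, moving $x$ has the same effect as a signed combination of these exchanges.

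**Lemma 4.1.** *Assume* (M), *and let $x>0$. Let*

$$h(A)=\int\exp(\mathrm i\operatorname{Re}\operatorname{tr}(\Xi^*A))\,d\nu(\Xi),$$

*where $\nu$ is a complex measure on the matrices of rank at most $r$, with $\int(1+\|\Xi\|)\,d|\nu|<\infty$. Suppose that*

$$p'(x)=c_0\,p(x)+\sum_{i=1}^{n-1}c_i\,p(\lambda_i)\qquad\text{for all }p\in\mathcal P_r.\tag{4.1}$$

*Then*

$$\frac d{dx}\int h\,d\mu_x=-\frac\beta2\Bigl(c_0\int h\,d\mu_x+\sum_{i=1}^{n-1}c_i\int h\,d\mu_{x,i}\Bigr).\tag{4.2}$$

*Proof.* For small real $y_1,\dots,y_r$, put $p(t)=\prod_j(1-ty_j)$ and $\Phi=p(x)^{-\beta/2}\prod_ip(\lambda_i)^{-\beta/2}$. By (4.1),

$$\frac{\partial\Phi}{\partial x}=-\frac\beta2\Bigl(c_0\Phi+\sum_ic_i\,\frac{p(\lambda_i)}{p(x)}\,\Phi\Bigr).$$

Multiplying $\Phi$ by $p(\lambda_i)/p(x)$ is the same as replacing $2/\beta$ copies of $\lambda_i$ by $x$. Expand both sides by Lemma 2.3(b) and compare the coefficients of $Z_\kappa(y)$. This proves (4.2) with $Z_\kappa(A^*A)$ in place of $h$, for every $\kappa$ with at most $r$ parts.

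By Lemma 2.3(a) and (c), the identity then holds for all powers of $\operatorname{Re}\operatorname{tr}(\Xi^*A)$ with $\operatorname{rank}\Xi\le r$. The exponential series and its $x$-derivative converge uniformly in $U,V$ and locally uniformly in $x$. So (4.2) holds for $\exp(\mathrm i\operatorname{Re}\operatorname{tr}(\Xi^*A))$. The $x$-derivative of this function is bounded by $\|\Xi\|/(2\sqrt x)$, and we may integrate with respect to $\nu$. $\square$

### 4.2. The approximation problem of a run.

Consider a run with $\ell$ products and $k$ solves, whose poles $\tau_1,\dots,\tau_k$ are now listed once for each solve. Put

$$r=\ell+2k,\qquad W(t)=\prod_{j=1}^k(t-\tau_j)(t-\bar\tau_j).$$

Assume that $r\ge1$ and that no pole equals a $\lambda_i$. For an index set $I\subset\{1,\dots,n-1\}$ and $x$ different from all $\lambda_i$, define

$$E(x)=\min_{p\in\mathcal P_{r-1},\ p(x)=1}\ \sum_{i\in I}|\lambda_i-x|\,|p(\lambda_i)|\,\frac{W(x)}{W(\lambda_i)}.\tag{4.3}$$

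This measures how well a rational filter with the poles of the run separates $x$ from the $\lambda_i$.

**Lemma 4.2.** *If the $\lambda_i$, $i\in I$, take fewer than $r$ distinct values, then $E(x)=0$. Otherwise the minimum in* (4.3) *is attained by a polynomial with $r-1$ distinct zeros among these values. In particular, $E$ is jointly continuous in $x$ and the poles.*

*Proof.* In the first case $p$ can vanish at all the values. In the second case we may discard the factor $W(x)$. We then minimize a coercive, convex, piecewise linear function on an affine space of dimension $r-1$. The minimum is attained at a vertex of the arrangement of hyperplanes $p(\lambda_i)=0$, and a vertex lies on $r-1$ distinct hyperplanes. So $E$ is a minimum of finitely many continuous functions. $\square$

### 4.3. The sensitivity bound.

**Proposition 4.3.** *Assume* (M). *Let $J=[x_0,x_1]\subset(0,\infty)$ contain no $\lambda_i$, and let $T>0$. Consider a test that makes at least one step. Suppose that every accepting run on a matrix in the support of $\mu_{x_0}$ or $\mu_{x_1}$ has $E(x)\ge T$ for all $x\in J$. Then*

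$$|P_{x_0}(\mathrm{accept})-P_{x_1}(\mathrm{accept})|\le2\,|I|\,|J|/T.$$

*Proof.* By conditioning on the seed we may assume that the test is deterministic. Call a solve *forbidden* if its pole lies in $J$ or equals some $\lambda_i$, or if $\theta=0$ and $m>n$. On the matrices in question, a run with a forbidden solve does not accept: either the system is singular or $E$ vanishes at a point of $J$. We let the test reject instead of making such a solve. Fix $0<T'<T$.

*Step 1: noisy answers.* Consider any deterministic test that makes at least one step, never makes a forbidden solve, and accepts only if $E>T'$ on $J$. For a query vector $y$, give it the answer

$$Ay+\epsilon\xi,\qquad A^*y+\epsilon\xi,\qquad\text{or}\qquad K^{-1}(y+\epsilon\xi),$$

where $\epsilon>0$ and the $\xi$ are independent standard Gaussian vectors. Let $\psi$ be the density of $\epsilon\xi$. Given $A$ and the past, the answer $z$ has density

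$$\psi(z-Ay),\qquad\psi(z-A^*y),\qquad\text{or}\qquad\psi(Kz-y)\,|\det K|^\beta.$$

Fix a complete sequence $\omega$ of answers. It determines all queries, and hence $r$, $W$, and $E$. Let $h(A)$ be the product of the factors $\psi$. A product contributes a function of one fixed matrix-vector product, and a solve contributes a function of two. Writing each $\psi$ as a Fourier integral shows that $h$ has the form required in Lemma 4.1.

Let $f(x)$ and $f_i(x)$ be the densities at $\omega$ when $A\sim\mu_x$ and $A\sim\mu_{x,i}$, for $x\in J$. By (2.1), the determinants depend only on the singular values, so

$$f(x)=C\,W(x)^{\beta/2}\int h\,d\mu_x,\qquad f_i(x)=C\,W(x)^{\beta/2}\,\frac{W(x)}{W(\lambda_i)}\int h\,d\mu_{x,i},\tag{4.4}$$

where $C$ does not depend on $x$ or $i$.

Suppose that $\omega$ is accepted, and let $x\in J$. By (4.3), every $S\in\mathcal P_{r-1}/W$ satisfies

$$|S(x)|\le\frac1{T'}\sum_{i\in I}|(\lambda_i-x)S(\lambda_i)|.$$

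By the Hahn-Banach theorem there are numbers $d_i$ with $|d_i|\le1/T'$ such that $S(x)=\sum_{i\in I}d_i(\lambda_i-x)S(\lambda_i)$ for all these $S$. For $p\in\mathcal P_r$ we may take

$$S(t)=\frac1{t-x}\Bigl(\frac{p(t)}{W(t)}-\frac{p(x)}{W(x)}\Bigr),$$

because $\deg W\le r$. This gives (4.1) with

$$c_0=\frac{W'(x)}{W(x)}-\sum_{i\in I}d_i,\qquad c_i=d_i\frac{W(x)}{W(\lambda_i)}\quad(i\in I),$$

and with $c_i=0$ for the other indices. Differentiate (4.4) and insert (4.2). The terms with $W'$ cancel, leaving

$$f'(x)=\frac\beta2\sum_{i\in I}d_i\,(f(x)-f_i(x)),\qquad\text{so}\qquad|f'(x)|\le\frac1{T'}\sum_{i\in I}(f(x)+f_i(x)).$$

We integrate the inequality over the accepted $\omega$ and over $x\in J$. Since $f$ and $f_i$ are probability densities in $\omega$, the two acceptance probabilities of the noisy test differ by at most $2|I||J|/T'$.

*Step 2: removing the noise.* Let $\alpha>0$. By Lusin's theorem there is a compact set $\mathcal A$ of matrices in the two supports, of measure at least $1-\alpha$ for both $\mu_{x_0}$ and $\mu_{x_1}$, on which the whole exact run depends continuously on $A$. In particular, the kinds of steps and the verdict are locally constant on $\mathcal A$.

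The histories of length $j$ that occur on $\mathcal A$ form a compact set $\mathcal H_j$. The next decision is a function on $\mathcal H_j$ with a compact graph, so it is continuous.

Define a modified test. Given any history of length $j$, it takes the decision that belongs to a nearest point of $\mathcal H_j$ with the same kinds of steps. Ties are broken lexicographically, and the test rejects if there is no such point. At the end it also rejects unless $E>T'$ on $J$. Step 1 applies to this test.

Fix $A\in\mathcal A$ and the vectors $\xi$, and let $\epsilon\to0$. By induction on the steps, the noisy run of the modified test converges to the exact run of the original one. By Lemma 4.2 and $T'<T$, the verdicts agree for small $\epsilon$. Dominated convergence now gives

$$|P_{x_0}(\mathrm{accept})-P_{x_1}(\mathrm{accept})|\le2|I||J|/T'+2\alpha.$$

Let $\alpha\to0$ and $T'\to T$. $\square$

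The coefficients $d_i$ were chosen separately for each sequence of answers. This is why adaptive shifts cause no difficulty.

## 5. Optimality for a fixed spectrum.

### 5.1. One Krylov sequence suffices.

Let $\sigma>0$ be simple, with gap

$$\gamma=\min\{\sigma,|\sigma-\sigma_1|,\dots,|\sigma-\sigma_{n-1}|\}.$$

For unit vectors $u,v$ and a subspace $\mathcal V\subset\mathbb F^n$, put

$$\operatorname{res}(u,v)=\left\|\begin{pmatrix}Av-\sigma u\\ A^*u-\sigma v\end{pmatrix}\right\|,\qquad
\rho(\mathcal V)=\min_{v\in\mathcal V,\ \|v\|=1}\frac{\|(A^*A-\sigma^2I)v\|}\sigma.$$

If $\rho=\rho(\mathcal V)\le\sigma/2$, the minimizer $v$ and $u=Av/\|Av\|$ satisfy $\operatorname{res}(u,v)\le2\rho$. Indeed, $\vartheta=\|Av\|$ has $|\vartheta-\sigma|\le\rho$ and $\vartheta^2\ge\sigma^2/2$, so

$$\operatorname{res}(u,v)^2=2(\vartheta-\sigma)^2+\|(A^*A-\vartheta^2I)v\|^2/\vartheta^2\le4\rho^2.$$

To a run with $\ell$ products, $k$ solves, and polynomial $W$ as in §4.2, we associate the rational Krylov space

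$$\mathcal V=W(A^*A)^{-1}\operatorname{span}\{g,\,A^*Ag,\dots,(A^*A)^{\ell+2k+1}g\}.\tag{5.1}$$

Here $g$ is a standard Gaussian vector, independent of $A$ and of the run. The space is generated from $g$ by $2k$ solves, with the poles $\tau_j$ and $\bar\tau_j$, and $2\ell+2$ products.

**Theorem 5.1.** *Assume* (M). *Let $\sigma>0$ be simple, $0<\varepsilon\le\gamma/(10n)$, and $0<\delta<1$. Run any algorithm of width 1 that returns unit vectors $u,v$ on $A\sim\mu_{\sigma^2}$, and let $\mathcal V$ be the space* (5.1) *of that run. Then*

$$\Pr\Bigl(\operatorname{res}(u,v)\le\varepsilon\ \text{ and }\ \rho(\mathcal V)>\frac{20\,n\,\varepsilon^2}{\delta^2\gamma}\Bigr)\le2\delta.$$

*The algorithm may know all singular values in advance.*

In particular, let $\varepsilon\le\delta^2\gamma/(40n)$. Then, outside an event of probability at most $2\delta$, the space $\mathcal V$ yields a pair with residual at most $\varepsilon$ whenever the algorithm does.

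*Proof.* Put $\sigma'=\sigma+2\varepsilon^2/\gamma$, $x_0=\sigma^2$, $x_1=\sigma'^2$, $J=[x_0,x_1]$, and $\Delta=|J|$. Then

$$\Delta\le\frac{5\sigma\varepsilon^2}\gamma\le\frac{\sigma\gamma}{20n^2},\qquad|\lambda_i-x_0|\ge\sigma\gamma.\tag{5.2}$$

Extend the run by the two products $Av$ and $A^*u$. Let $E$ belong to the extended run, so that $r=\ell+2k+2$, and take $I=\{1,\dots,n-1\}$. Let the test accept if

$$\operatorname{res}(u,v)\le\varepsilon,\qquad\operatorname{Re}u^*Av\le\sigma+\varepsilon^2/\gamma,\qquad E(x_0)>4n\Delta/\delta,\tag{5.3}$$

where the residual is always formed with the number $\sigma$.

*The test distinguishes $\sigma$ from $\sigma'$.* Let $B$ be Hermitian, with an eigenvalue $a$ at distance at least $d$ from all other eigenvalues. Expansion in eigenvectors shows that every unit vector $z$ satisfies

$$|z^*Bz-a|\le\|(B-aI)z\|^2/d.$$

We apply this to $B=K(0,0)$ and $z=(u,v)/\sqrt2$, for which $z^*Bz=\operatorname{Re}u^*Av$.

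Under $\mu_{x_0}$, take $a=\sigma$ and $d=\gamma$. The first condition in (5.3) then implies the second.

Under $\mu_{x_1}$, take $a=\sigma'$ and $d=0.99\gamma$. The first condition gives $\|(B-\sigma'I)z\|\le\varepsilon/\sqrt2+\varepsilon/10$. Hence $z^*Bz>\sigma'-\varepsilon^2/\gamma$, and the second condition fails. So $P_{x_1}(\mathrm{accept})=0$.

*Accepting runs have large $E$ on all of $J$.* Suppose that $E(x_0)>4n\Delta/\delta$. Then $W(x_0)\ne0$, and $2k\le r<n$ by Lemma 4.2.

No pole $\tau$ lies within $4n\Delta$ of $x_0$. Otherwise (5.2) would give $|\lambda_i-\tau|\ge0.9|\lambda_i-x_0|$. Taking $p$ proportional to $W(t)/|t-\tau|^2$ in (4.3), we would get

$$E(x_0)\le\sum_i\frac{(4n\Delta)^2}{0.81\,|\lambda_i-x_0|}\le n\Delta.$$

Therefore, for $x\in J$,

$$\frac{W(x)}{W(x_0)}\ge\Bigl(1-\frac1{4n}\Bigr)^n\ge\frac34,\qquad\Bigl|\frac{\lambda_i-x}{\lambda_i-x_0}-1\Bigr|\le\frac1{20n^2}.$$

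Let $p$ be the minimizer at $x$ from Lemma 4.2. Its zeros are among the $\lambda_i$, so $|p(x_0)|\ge(1+1/(20n^2))^{-n}\ge0.97$. Using $p/p(x_0)$ at $x_0$ gives $E(x_0)\le2E(x)$.

*Conclusion.* Proposition 4.3 applies with $T=2n\Delta/\delta$. It yields

$$P_{x_0}\bigl(\operatorname{res}(u,v)\le\varepsilon\ \text{ and }\ E(x_0)>4n\Delta/\delta\bigr)\le\delta.\tag{5.4}$$

Now condition on $A$ and on a completed run with $E(x_0)\le4n\Delta/\delta$. Let $p$ be the minimizer at $x_0$, and put $S=W(x_0)p/W$. The vector $\tilde v=S(A^*A)g$ lies in $\mathcal V$. Let $g_0,\dots,g_{n-1}$ be the coordinates of $g$ in a basis of right singular vectors. Then $\|\tilde v\|\ge|g_0|$ and

$$\|(A^*A-x_0I)\tilde v\|\le Y:=\sum_i|\lambda_i-x_0|\,|S(\lambda_i)|\,|g_i|,\qquad\mathbb EY\le E(x_0).$$

By (2.2), $\sigma\rho(\mathcal V)\le4n\Delta/\delta^2$ with conditional probability at least $1-\delta$. Combining this with (5.2) and (5.4) proves the theorem. $\square$

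Without solves, (5.1) is the right search space of Lanczos bidiagonalization.

**Corollary 5.2.** *Let the hypotheses of Theorem* 5.1 *hold. Suppose that some algorithm with at most $\ell$ products and no solves achieves $\operatorname{res}(u,v)\le\varepsilon$ with probability at least $\pi_0>0$ for $A\sim\mu_{\sigma^2}$. Then, for every matrix over $\mathbb F$ of this size and with these singular values, the space $\mathcal V=\operatorname{span}\{g,\dots,(A^*A)^{\ell+1}g\}$ satisfies*

$$\rho(\mathcal V)\le\frac{20\,n\,\varepsilon^2}{\pi_0\,\delta\,\gamma}$$

*with probability at least $1-\delta$.*

*Proof.* We may assume that exactly $\ell$ products are made. Then $E(x_0)$ is not random. Applying (5.4) with any number below $\pi_0$ in place of $\delta$ gives $E(x_0)\le4n\Delta/\pi_0$. The last paragraph of the previous proof applies to each individual matrix. $\square$

### 5.2. The order for a fixed spectrum.

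For width 1, Proposition 4.3 also removes the high multiplicities and the quadratic dimension condition from the order bound.

**Theorem 5.3.** *Assume* (M) *and $\sigma_i\le1$ for all $i$. Let $0<c\le1$, and let $X\subset(0,1]$ be an interval of length at least $c$ and at distance at least $c$ from all $\lambda_i$. Suppose that for every $1\le r\le\ell+2sk+1$ there is an index set $I_r$ of size $r$ with*

$$\prod_{i'\in I_r\setminus\{i\}}|\lambda_i-\lambda_{i'}|\ge c^{\,r}\qquad(i\in I_r).$$

*Let $\sigma^2$ be uniform in $X$, $A\sim\mu_{\sigma^2}$, and $0<\delta<1$. Then every algorithm of type $(\ell,k,s)$ and width 1 satisfies*

$$\Pr\left(|\hat\sigma-\sigma|\le\Bigl(\frac{\delta^2}{384}\Bigl(\frac c2\Bigr)^{\ell+3}\Bigr)^{(2s+1)^k}\right)\le\delta.$$

*Proof.* We verify (3.1). Let a test make one dummy product, run the algorithm until $\tau_j$ is announced, and accept if $G_j(x)$ occurs. Its number of products plus twice its number of solves is at most $r=\ell+1+2s(j-1)$. Take $I=I_r$, and let $z$ lie between $x$ and $y$.

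The Lagrange polynomials of the nodes $\lambda_i$, $i\in I$, are bounded by $c^{-r}$ at $z$. Hence $\sum_{i\in I}|p(\lambda_i)|\ge c^r$ for every $p\in\mathcal P_{r-1}$ with $p(z)=1$. On an accepting run, each earlier pole $\tau_a$ has $|z-\tau_a|\ge\varepsilon_a/2$, and so $|z-\tau_a|/|\lambda_i-\tau_a|\ge\varepsilon_a/3$. Therefore

$$E(z)\ge c^{\,r+1}\prod_{a<j}(\varepsilon_a/3)^{2s}.$$

Since $2r\le2^{r+1}$, Proposition 4.3 gives (3.1) with $C_0=(2/c)^{\ell+2}$ and $C_1=6/c$. Now apply Lemma 3.2. $\square$

A suitable $c$ exists whenever the $\lambda_i$ take at least $\ell+2sk+1$ distinct values and $X$ is a nondegenerate closed interval that avoids them. The interval may lie above, below, or between the $\lambda_i$.

## 6. Various aspects of the results.

### 6.1. Consequences for JDSVD.

If $K(\theta,\eta)$ is nonsingular, a solution of the correction equation [10, (5.1)] is a linear combination of the images under $K(\theta,\eta)^{-1}$ of the residual, of $(u,0)$, and of $(0,v)$. The coefficients follow from the two orthogonality conditions. So $k$ iterations of exact JDSVD form an algorithm of type $(\mathcal O(k),k,1)$ and width 3. Projectors of higher rank only increase the width.

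By Theorem 3.1, every algorithm of this type and width has worst-case error at least $\exp(-\mathcal O(k3^k))$, already in dimension $\mathcal O(k^2)$. Hence no choice of projections, extraction, or restarts gives an order above 3 uniformly in the dimension. Some condition on the dimension is necessary, since $n$ products reveal $A$.

When the correction equation is solved by an unpreconditioned Krylov method, JDSVD uses products only. Under its hypotheses, Corollary 5.2 then shows that Lanczos bidiagonalization reaches every sufficiently small tolerance with at most about twice as many products.

### 6.2. Extraction.

The definition of $\rho(\mathcal V)$ uses $\sigma$, but a rough location is enough. Minimize $\|(A^*A-\vartheta^2I)v\|$ over unit vectors $v\in\mathcal V$ and over $\vartheta$ in a closed interval that contains $\sigma$ and lies within $\gamma/2$ of it. The minimum is at most $\sigma\rho(\mathcal V)$, so $\vartheta^2$ is this close to an eigenvalue of $A^*A$. If $\rho(\mathcal V)<\gamma/4$, that eigenvalue must be $\sigma^2$. The minimizer then satisfies $\|(A^*A-\sigma^2I)v\|\le2\sigma\rho(\mathcal V)$.

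### 6.3. The symmetric eigenvalue problem.

A product with $B=A^TA$ costs two products, and a solve with $B-\tau I$ costs one solve. Theorem 3.1, with $2\ell$ in place of $\ell$, therefore bounds the order for the largest eigenvalue of a real symmetric matrix in the same way.

### 6.4. What is not covered.

The model excludes access to the entries of $A$, and with it preconditioners and starting vectors constructed from those entries. Shifts lie in the field of the matrix. We do not count storage or orthogonalization, and we ignore rounding errors.

Theorem 5.1 concerns tolerances below $\gamma/(10n)$. We do not know whether the factor $n$ in it can be removed, or whether the results of §5 hold for real matrices without condition (M). Theorem 3.1 is a worst-case statement for real matrices and does not assume (M).

## 7. Conclusions.

For large matrices that are accessible only through products and exact shifted solves, the optimal worst-case order is 3 per solve, and $2s+1$ per shift when a shift is used $s$ times. Randomization, unlimited memory, and blocks of moderate size do not raise it, and RQI attains it.

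For a prescribed spectrum satisfying (M), and at small tolerances, the accuracy of any algorithm is limited by a rational approximation problem that depends only on its poles and its number of steps. A single Krylov sequence with those poles matches that accuracy with about twice the work. In this setting, larger savings must come from better shifts or from additional information, such as a preconditioner.
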